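# Bias of unidirectional free-energy estimates for arbitrary work distributions: one formula for all regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a one-parameter variational formula for the bias of the Jarzynski estimator. For every work distribution and every number $N\ge2$ of measurements, it is a lower bound whose error is at most $0.763$ times the statistical error of the estimator, and we find the best constant for each $N$. We then add an explicit correction and bound the remaining error, again for every work distribution. For tails whose effective exponent varies arbitrarily between $1$ and $\infty$, the corrected formula has relative error $O(1/\log N)$, uniformly in the dissipation and hence across the freezing transition. This solves a problem posed by Palassini and Ritort. A two-parameter version has absolute error $O(1/\log^2N)$ in their scaling limit. We also prove their near-critical expression and find the term that extends it to the whole glass phase.

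---

Many experiments and simulations can drive a system in one direction only. The free-energy change $\Delta F$ is then obtained from the Jarzynski equality $\langle e^{-W}\rangle=e^{-\Delta F}$ [1], where $W$ is the work in units of $k_BT$. From $N$ independent measurements one forms

$$\Delta F_N=-\log\frac1N\sum_{i=1}^Ne^{-W_i}.\tag{1}$$

The error $B_N=\Delta F_N-\Delta F$ has a nonnegative mean, the bias, which decays slowly with $N$ when the dissipated work $D=W-\Delta F$ is large. The problem is to determine $\langle B_N\rangle$ from the work distribution (WD).

Palassini and Ritort [2] studied lower tails of the form

$$p(W)\sim q\,\frac{\Omega^{\alpha-1}}{|W-W_c|^{\alpha}}\exp\Big(-\frac{|W-W_c|^\delta}{\Omega^\delta}\Big),\qquad\delta>1,\tag{2}$$

through the Random Energy Model (REM) [3]. Their scaling parameter is $\lambda=(\delta/\Omega)^{\delta/(\delta-1)}\log N$. In the glass phase $\lambda<1$, the leading term of the bias is

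$$\mathcal B_{\rm REM}=W_c-\Delta F+\log N-\Omega(\log N)^{1/\delta}.\tag{3}$$

They obtained finite-$N$ corrections by three different methods, for $\lambda\ll1$, $\lambda\lesssim1$ and $\lambda>1$, and tested them numerically rather than through error bounds. They left open the case of an effective exponent $\delta$ that varies with $W$.

Other results also concern particular regimes or tails. The $1/N$ expansion [4] has been justified under moment conditions [5]. The opposite regime, where one sample dominates, was analyzed for Gaussian and nearly Gaussian work in [6], and the sample size needed for convergence was found in [7]. Finite-size corrections for the Gaussian REM were computed in [3,8,9]. Limit laws for the sum in Eq. (1) are known for Gaussian energies [10] and under regular-variation or extreme-value hypotheses [11]. To our knowledge, none of these works determines the mean bias of a general WD with an error bound that is uniform over the regimes.

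In this Letter we prove such bounds. Theorems 1 and 2 hold at finite $N$, with no assumption on the shape of the WD. Theorem 3 applies them to a varying exponent, and a corollary gives a closed expression for Eq. (2). The proofs are in the Supplemental Material below.

We assume throughout that $\langle W\rangle$ and $\langle e^{-W}\rangle$ are finite. The standard deviation $\sigma_N$ of $\Delta F_N$ is then finite for $N\ge2$. We write $\tau=1-1/N$, and $\gamma_E$ for Euler's constant.

***Variational formula* –** Define

$$J_N(b)=b-N\Big\langle\log\Big(1+\frac{e^{b-D}-1}{N}\Big)\Big\rangle,\qquad \mathcal B_N=\max_bJ_N(b).\tag{4}$$

The average involves a single work value. The function $J_N$ is strictly concave, and its maximizer $b_N$ is the solution of

$$\Big\langle\frac1{1+(N-1)e^{D-b}}\Big\rangle=\frac1N.\tag{5}$$

**Theorem 1.** *For every WD and every $N\ge2$,*

$$0\le\langle B_N\rangle-\mathcal B_N\le\frac{\sigma_N}{\sqrt{\tau^{-N}-1}}\le0.763\,\sigma_N.\tag{6}$$

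*For each $N$, the constant $(\tau^{-N}-1)^{-1/2}$ cannot be reduced.*

Thus the error of Eq. (4) never exceeds the statistical error of the experiment, even for discrete or multimodal WDs.

Up to a sign and an additive constant of order $1/N$, Eq. (4) is the softplus functional that Gladin *et al.* [12] use as a surrogate for $\log\langle e^{-W}\rangle$ in optimization. Its zero-temperature limit is the Lai–Robbins bound on expected maxima [13]. What is new here is the two-sided comparison with the mean of the $N$-sample estimator.

***Finite-$N$ corrections* –** In the glass phase $\sigma_N$ does not vanish, and Eq. (4) misses a term of order $\sigma_N$. This term can be recovered from the nonnegative number $k_N=b_N-\mathcal B_N$. Set

$$\widehat{\mathcal B}_N=\mathcal B_N+\Xi(k_N),\qquad \Xi(k)=(1-\gamma_E)k+(1+k)\log\Gamma\Big(1+\frac1{1+k}\Big).\tag{7}$$

No tail parameters enter Eq. (7), and one need not know the regime to use it.

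Higher accuracy is obtained with a second variational parameter $m\in(0,1]$. Let $\ell_m(x)=\int_0^\infty(1-e^{-ux})e^{-u^m}du/u$, and let $\mathcal B^{(2)}_N$ be the supremum over $b$ and $m$ of

$$J_N(b,m)=b-N\log\tau-N\Big\langle\ell_m\Big(\frac{e^{b-D}}{N-1}\Big)\Big\rangle-\Big(\frac1m-1\Big)\big[\gamma_E+(N-1)\log\tau\big].\tag{8}$$

Since $\ell_1(x)=\log(1+x)$, we have $J_N(b,1)=J_N(b)$. The construction is in the spirit of the replica-symmetry-breaking bounds for spin glasses [14], with $m$ as the Parisi parameter.

Two numbers control the errors. The first is

$$\eta_N=\min\{1,\ \sigma_N^2,\ \langle B_N\rangle\}.$$

The second measures how far the lower tail is from an exponential around the probability level $1/N$:

$$\varepsilon_N=\inf_{w_0\in\mathbb R,\ a>0}\ \sup_{z\in\mathbb R}\frac{|r(z)-1|}{1+z^2},\qquad r(z)=Ne^z\Pr(W<w_0-z/a).\tag{9}$$

Shifting or rescaling $W$ leaves $\varepsilon_N$ unchanged. This is the source of the uniformity in the dissipation.

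**Theorem 2.** *There is a universal constant $C$ such that, for every WD and every $N\ge5$,*

$$\big|\langle B_N\rangle-\widehat{\mathcal B}_N\big|\le C(1+\sigma_N)\,\eta_N\min(\eta_N,\varepsilon_N),\tag{10}$$

$$0\le\langle B_N\rangle-\mathcal B_N^{(2)}\le C(1+\sigma_N)\min(\eta_N,\varepsilon_N)^2.\tag{11}$$

In particular, when $\sigma_N$ is bounded, the error is at most of the order of the square of the bias. This holds even if $e^{-W}$ has infinite variance, in which case the $1/N$ expansion is unavailable.

***Varying tail exponent* –** Let $W=W_c-\Omega Y$, where $Y$ has a fixed law with finite mean and

$$\Pr(Y>y)=[1+\iota(y)]\,e^{-H(y)},\qquad\iota(y)\to0\quad(y\to\infty).$$

Here $H$ is twice continuously differentiable on a half-line $[y_1,\infty)$, with $H>0$ and $H'>0$. Define the effective exponent by $1-1/\delta(y)=HH''/H'^2$, so that $H=y^\delta$ gives $\delta(y)=\delta$. We require only that, for some constant $A$,

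$$0\le HH''/H'^2\le A.\tag{12}$$

With $A=1$, this allows $\delta(y)$ to vary anywhere in $[1,\infty]$, with or without a limit. The class contains all tails of the form (2). It also contains the marginal case $\delta=1$, set aside in [2], when $\alpha\le0$.

Define $y_0$, the local slope $a$, and $\bar\varepsilon_N$ by

$$H(y_0)=\log N,\qquad a=\frac{H'(y_0)}{\Omega},\qquad\bar\varepsilon_N=\frac1{\log N}+\sup_{H(y)\ge\frac12\log N}|\iota(y)|.$$

**Theorem 3.** *Under condition (12) there are constants $C$ and $N_0$, depending only on $H$ and the law of $Y$, with the following property. For all $N\ge N_0$, all $W_c$, and all $\Omega>0$ for which $\Delta F$ is finite,*

$$\big|\langle B_N\rangle-\widehat{\mathcal B}_N\big|\le C\bar\varepsilon_N\min\{\langle B_N\rangle,\ 1+1/a\},\tag{13}$$

$$0\le\langle B_N\rangle-\mathcal B_N^{(2)}\le C\bar\varepsilon_N^{\,2}\,(1+1/a).\tag{14}$$

One always has $\bar\varepsilon_N\to0$. If $H=-\log\Pr(Y>y)$ itself satisfies (12), as it does for the Gaussian and Weibull WDs of [2], then $\bar\varepsilon_N=1/\log N$ and

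$$\langle B_N\rangle=\widehat{\mathcal B}_N\,\big[1+O(1/\log N)\big]\quad\text{uniformly in }\Omega.$$

In the scaling limit of [2], $a\to\lambda^{(\delta-1)/\delta}$. For these WDs the absolute errors of $\widehat{\mathcal B}_N$ and $\mathcal B_N^{(2)}$ are then $O(1/\log N)$ and $O(1/\log^2N)$, including at $\lambda=1$.

***Compressed exponential tails* –** For Eq. (2), the bias can be evaluated in closed form throughout the glass phase and up to the transition.

**Corollary.** *Let $W=W_c-\Omega Y$ satisfy Eq. (2), with the law of $Y$ fixed. Put $m_\lambda=\lambda^{(\delta-1)/\delta}$ and $\theta=(m_\lambda^{-1}-1)\sqrt{\delta\log N/[2(\delta-1)]}$. As $N\to\infty$, uniformly for $0<\lambda\le1$,*

$$\begin{aligned}\langle B_N\rangle=\mathcal B_{\rm REM}+\gamma_E-\frac1{m_\lambda}\Big[&\gamma_E+\frac{1-\alpha-\delta/2}{\delta}\log\log N+\frac12\log\frac{\pi q^2}{2\delta(\delta-1)}\\&+\theta^2+\log\operatorname{erfc}\theta+\log\frac{\Gamma(2-m_\lambda)}{m_\lambda}+o(1)\Big].\end{aligned}\tag{15}$$

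Without the last logarithm, this is Eq. (6) of [2], which extends the calculation of Cook and Derrida [8]. That expression is therefore asymptotically exact as $\lambda\uparrow1$, the range for which it was proposed. At fixed $\lambda<1$ it overestimates the bias by a constant, equal to $\log\pi\approx1.14$ for a Gaussian WD at $\lambda=1/4$. At fixed $\lambda<1$, Eq. (15) reduces to the low-temperature form containing $\log\Gamma(1-m_\lambda)$, known for the Gaussian REM [3].

In summary, the single equation (5) determines the bias to within the statistical error for every WD, and with vanishing relative error for tails of varying exponent. We have not evaluated the constants in Theorems 2 and 3. The results take the WD as given, so inferring its unsampled tail from data remains a separate problem.

---

## Supplemental Material

In Secs. 1–3, the positive constants $C,c$ and those implied by $O(\cdot)$ are universal. Integrals without limits run over $(0,\infty)$.

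### 1. Exact identities

Let $X_i=e^{w-W_i}$, where the reference work $w$ may be chosen freely. Put

$$S=\sum_iX_i,\qquad\phi(u)=\langle e^{-uX}\rangle,\qquad\Psi(u)=N[1-\phi(u)].$$

The variance $\sigma_N^2$ of $\log S$ is finite for $N\ge2$. Indeed, $|\Delta F_N-\min_iW_i|\le\log N$, the lower tail of $W$ decays at least exponentially, and $\int x\Pr(W>x)^2dx\le\langle|W|\rangle^2$.

Replace $b$ by the variable $t$ defined by $e^{b-D}=(N-1)Xe^{-t}$. Then $B_N=b+t-\log\tau-\log S$ and $J_N(b)=b-K(t)$, where

$$K(t)=N\langle\log(1+Xe^{-t})\rangle+N\log\tau .$$

Hence

$$R(t):=\langle B_N\rangle-J_N(b)=t+K(t)-\log\tau-\langle\log S\rangle.\tag{S1}$$

Let $t_*$ minimize the convex function $R$. Then $R_*:=R(t_*)=\langle B_N\rangle-\mathcal B_N$ and $k_N=K(t_*)$.

Frullani's integral, the usual starting point for the REM [3,8], gives

$$\langle\log S\rangle=\int(e^{-u}-\phi^N)\frac{du}u,\qquad K(t)=\int\Psi(u)e^{-ue^t}\frac{du}u+N\log\tau.\tag{S2}$$

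For the two-parameter formula, put $g(u)=\exp[-(ue^t)^m/(N-1)]$. Then

$$\begin{aligned}\langle B_N\rangle-J_N(b,m)&=t-\langle\log S\rangle+\gamma_E\Big(\frac1m-1\Big)+\frac{N-1}m\log\tau+\int\Psi e^{-(ue^t)^m}\frac{du}u\\&=\int\big[\phi^N-g^N-Ng^{N-1}(\phi-g)\big]\frac{du}u.\end{aligned}\tag{S3}$$

To check the second equality, write the bracket as

$$(\phi^N-e^{-u})+(e^{-u}-g^{N-1})+(N-1)(g^N-g^{N-1})+\Psi g^{N-1}.$$

The first three terms integrate to $-\langle\log S\rangle$, $t+\gamma_E(1/m-1)$ and $(N-1)m^{-1}\log\tau$. The bracket is nonnegative by convexity of $x^N$, so

$$\mathcal B_N\le\mathcal B_N^{(2)}\le\langle B_N\rangle.\tag{S4}$$

Let $V$ be an independent exponential variable of mean one, and put $T=\log(V/S)$. Then

$$\Pr(T>\log u)=\phi(u)^N,\qquad\langle T\rangle=-\gamma_E-\langle\log S\rangle,\qquad s_T^2:=\operatorname{Var}T=\sigma_N^2+\pi^2/6.$$

If $\phi(u_1)^N\le1/2$, then $\log u_1\ge\langle T\rangle-s_T$, because a median lies within one standard deviation of the mean. In that case Cauchy–Schwarz gives

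$$\int_{u_1}^\infty\phi^N\frac{du}u=\langle(T-\log u_1)_+\rangle\le2s_T\,\phi(u_1)^{N/2}.\tag{S5}$$

Finally, let $\psi$ be the digamma function and $m=1/(1+k)$. Differentiation gives $\Xi(0)=\Xi'(0)=0$, $\Xi''(k)=m^3\psi'(1+m)\in(0,2)$ and $\Xi'(\infty)=1-\gamma_E$. Therefore

$$0\le\Xi'(k)\le\min(1,2k),\qquad0\le\Xi(k)\le\min(k,k^2).\tag{S6}$$

### 2. Proof of Theorem 1

The function $-N\log\phi$ is a concave increasing bijection of $[0,\infty)$. Its inverse $u(v)$ is convex and vanishes at zero, so

$$\rho(v)=t+\log\frac{u(v)}{\tau v}$$

is nondecreasing. Moreover, $\log u(V)$ has the law of $T$. Nondecreasing functions of $V$ have nonnegative covariance, and $\operatorname{Var}\log V=\pi^2/6$. It follows that

$$\langle\rho(V)\rangle=t-\log\tau-\langle\log S\rangle,\qquad\operatorname{Var}\rho(V)\le\sigma_N^2.$$

Let $E_1(x)=\int_x^\infty e^{-s}ds/s$. Insert $\Psi(u)=\int e^{-v/N}\mathbf 1_{\{u(v)<u\}}dv$ into (S2), and use $\int e^{-v/N}E_1(\tau v)\,dv=-N\log\tau$. This yields

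$$K(t)=\int e^{-v/N}\big[E_1(\tau ve^{\rho(v)})-E_1(\tau v)\big]dv=-\Big\langle\int_0^{\rho(V)}e^{\tau V(1-e^s)}ds\Big\rangle .$$

With (S1) we obtain the exact remainder

$$R(t)=\Big\langle\int_0^{\rho(V)}\big[1-e^{\tau V(1-e^s)}\big]ds\Big\rangle\ge0.\tag{S7}$$

Put $v_0=-N\log\tau$, and choose $t$ so that $\rho(v_0)=0$. For $V\ge v_0$ the inner integral is at most $\rho(V)$. For $V<v_0$ it is at most $\rho(V)(1-e^{\tau V})$. Thus

$$R_*\le\langle\rho(V)\rangle-\langle\rho(V)e^{\tau V}\mathbf 1_{\{V<v_0\}}\rangle.$$

We use monotonicity before applying Cauchy–Schwarz, as in Moriguti's bounds for order statistics [15]. Conditionally on $V<v_0$, the variables $\rho(V)$ and $e^{\tau V}$ have nonnegative covariance. Also $\langle e^{\tau V}\mathbf 1_{\{V<v_0\}}\rangle=1$. With $p=\Pr(V<v_0)=1-\tau^N$, we conclude that

$$R_*\le\langle\rho(V)\rangle-\langle\rho(V)\mid V<v_0\rangle=-\frac{\operatorname{Cov}(\rho(V),\mathbf 1_{\{V<v_0\}})}{p}\le\sigma_N\sqrt{\frac{1-p}p}.$$

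This proves (6), since $\tau^{-N}>e$ and $(e-1)^{-1/2}<0.763$.

For sharpness, let $W=0$ with probability $1/N$ and $W=M$ otherwise, and take $w=0$. As $M\to\infty$ at fixed $N$,

$$\langle\log S\rangle/M\to-(1-p),\qquad\sigma_N/M\to\sqrt{p(1-p)}.$$

For all $t$ we have $t+K(t)\ge t+\log(1+e^{-t})+N\log\tau\ge N\log\tau$. So (S1) gives $\liminf R_*/\sigma_N\ge\sqrt{(1-p)/p}$. ∎

### 3. Proof of Theorem 2

In this section $N\ge5$ and $\eta=\eta_N$.

#### 3.1 A priori bounds

We first show that

$$0\le k_N\le C\big(1+\min\{\sigma_N,\langle B_N\rangle\}\big).\tag{S8}$$

By Eq. (5), $\xi=X/(e^{t_*}+X)$ has mean $1/N$. Jensen's inequality gives $k_N=-N\langle\log(1-\xi)\rangle+N\log\tau\ge0$.

Since $1-e^{-x}\le2x/(1+x)$,

$$\langle\exp(-Se^{-t_*})\rangle\ge(1-2/N)^N\ge(3/5)^5>e^{-3}+0.02.$$

So with probability at least $0.02$ we have $S\le3e^{t_*}$, and then $B_N\ge b_N-\log3$. Chebyshev's inequality gives $b_N\le\log3+\langle B_N\rangle+8\sigma_N$. By Theorem 1, $k_N\le\log3+9\sigma_N$.

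Next, $\langle e^{-B_N}\rangle=1$, so

$$\langle B_N\rangle=\langle e^{-B_N}-1+B_N\rangle\ge\langle(B_N-1)_+\rangle\ge0.02\,(b_N-3).$$

Jensen's inequality also gives $\mathcal B_N\ge J_N(0)\ge0$, so $k_N\le b_N$. This proves (S8).

#### 3.2 Small fluctuations

**Lemma 1.** *One has $R_*+\Xi(k_N)\le C(1+\sigma_N)\eta^2$ and $k_N\le C(1+\sigma_N)\eta$.*

*Proof.* If $\eta$ exceeds a small universal constant, the claims follow from Theorem 1, (S6) and (S8). If $\eta=0$, then $W$ is constant and $R_*=k_N=0$. Assume therefore that $\eta$ is positive and small.

*Normalization.* If $\eta=\sigma_N^2$, choose $w$ so that $\langle\log S\rangle=0$. Otherwise choose it so that $\log S=-B_N$. In both cases $y=\log S$ satisfies $|\langle y\rangle|\le\eta$ and $\langle\min(|y|,y^2)\rangle\le e\eta$. In the second case this uses $\min(|y|,y^2)\le e(e^y-1-y)$. Taylor's formula then gives, for any $C^2$ function $\chi$,

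$$|\langle\chi(\log S)\rangle-\chi(0)|\le C\eta\,(\|\chi'\|_\infty+\|\chi''\|_\infty).\tag{S9}$$

Taking $\chi(y)=\exp(-ue^y)$ shows that $\phi(u)^N=e^{-u}+O(\eta)$, uniformly in $u$. A further shift of $w$ by $O(\eta)$ achieves $\phi(1)^N=e^{-1}$ and preserves (S9).

*Bounds on $\phi$.* Put $g=e^{-u/N}$, $U=e^{1/N-X}$, and

$$j(u)=N(\langle U^u\rangle-1),\qquad\Lambda(u)=N(\phi-g)=g\,j.$$

Since $\langle U\rangle=1$, we have $j\le0$ on $[0,1]$ and $j\ge0$ on $[1,\infty)$. On $[0,2]$ we have $(1+j/N)^N=e^u\phi^N=1+O(\eta)$, so $|j|\le C\eta$ there.

For $u\le1$, it follows that $|j|\le2(1-e^{j})\le2e\,(e^{-u}-\phi^N)$. Apply (S9) to $\chi(y)=\int_0^1(e^{-u}-e^{-ue^y})\,du/u$, whose derivative is $1-\exp(-e^y)$. This gives the first estimate in (S10) below.

For $u\ge2$, Taylor's formula at $U=1$ and the bound $U\le e^{1/N}$ give $j(u)\le\frac12u^2e^{u/N}j(2)$. Altogether,

$$\int_0^1|j|\frac{du}u\le C\eta,\qquad0\le\Lambda(u)\le C\eta u^2\quad(u\ge1).\tag{S10}$$

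*The remainder.* By (S3) with $m=1$ and $t=\log\tau$, we have $R_*\le\int I\,du/u$, where $I=\phi^N-g^N-g^{N-1}\Lambda$. Put $u_1=25\log(1/\eta)$.

On $(0,1]$, $I=e^{-u}[(1+j/N)^N-1-j]\le j^2/2$. This range contributes $O(\eta^2)$.

On $[1,u_1]$ we have $\Lambda\le1$. Expand $x^N$ at $g$, using $\phi\le1$ and $N\ge5$:

$$I\le\sum_{i=2}^4g^{N-i}\frac{\Lambda^i}{i!}+\frac{\Lambda^5}{5!}\le e^{-u/5}\Lambda^2+\Lambda^5 .$$

This range also contributes $O(\eta^2)$. The same estimate gives $\phi(u_1)^N\le3e^{-u_1/5}+\Lambda(u_1)^5\le\eta^4$.

On $[u_1,\infty)$ we have $I\le\phi^N$, and (S5) bounds the contribution by $C(1+\sigma_N)\eta^2$.

*The maximizer.* By (S2),

$$K(t)=K_0(t)-\int\Lambda\,e^{-ue^t}\frac{du}u,\qquad K_0(t)=N\log[\tau(1+e^{-t}/N)].$$

For $|t|\le1$, the integral and its $t$-derivative are $O(\eta)$ by (S10), while $K_0''\ge c$. Also $K_0(\log\tau)=0$ and $K_0'(\log\tau)=-1$. The equation $K'(t_*)=-1$ therefore gives $t_*=\log\tau+O(\eta)$ and $k_N=O(\eta)$. By (S6), $\Xi(k_N)=O(\eta^2)$. ∎

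#### 3.3 A power law on both sides of the transition

In Secs. 3.3 and 3.4, suppose that $w_0$ and $a$ satisfy

$$|r(z)-1|\le\varepsilon(1+z^2)\quad\text{for all }z,\qquad\varepsilon\le\varepsilon_0,\tag{S11}$$

where $\varepsilon_0$ is a small universal constant. At $z=-\log2N$ we have $r\le1/2$. Hence $2\varepsilon(1+\log^22N)\ge1$, and in particular $1/N\le\varepsilon^4$.

Choose $w$ so that $\Psi(1)=1$, and put $h(x)=x^{1/4}+x^6$.

**Lemma 2.** *There is $m\in(0,1]$ such that $|m-\min(a,1)|\le C\sqrt\varepsilon\,m$ and*

$$|\Psi(u)-u^m|\le C\varepsilon\,h(u^m)\quad\text{for all }u>0.$$

*Proof.* Put $\zeta=a(w_0-w)$ and $\nu=e^{-\zeta}$. Then

$$Q(x):=N\Pr(X>x)=\nu x^{-a}r(\zeta+a\log x),\qquad\Psi(u)=\int ue^{-ux}Q(x)\,dx.\tag{S12}$$

The normalization implies $(1-e^{-x})Q(x)\le1$. The function $e^{-z}r(z)$ is nonincreasing, so $\zeta\le-1$ would give $Q(1)\ge e\,r(-1)>2$, a contradiction. Thus $\zeta>-1$ and $\nu(1+\zeta^2)\le C$. Now (S11) gives

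$$|Q(x)-\nu x^{-a}|\le C\varepsilon x^{-a}(1+\nu a^2\log^2x).\tag{S13}$$

We will also use $z_\varepsilon=1/(4\sqrt\varepsilon)$ and the identity

$$\Psi(u)-u=\int u(e^{-ux}-e^{-x})Q(x)\,dx.\tag{S14}$$

*Case $a\le1/2$.* By (S12) and (S13),

$$\Psi(u)=\nu\Gamma(1-a)u^a+O\big(\varepsilon u^a(1+\log^2u^a)\big).$$

At $u=1$ this gives $\nu\Gamma(1-a)=1+O(\varepsilon)$. Take $m=a$.

*Case $1/2<a\le3/2$.* Put $\beta=1-a$ and $n=\nu\Gamma(2-a)$. Let $f_\beta(u)=u(u^{-\beta}-1)/\beta$, extended by continuity to $\beta=0$. For $p<2$,

$$\int u(e^{-ux}-e^{-x})x^{-p}dx=\Gamma(2-p)f_{1-p}(u),$$

and the integrand has constant sign. The right side of (S13) is at most $C\varepsilon(x^{-1/4}+x^{-7/4})$. So (S14) gives

$$\Psi(u)=u+nf_\beta(u)+O\big(\varepsilon(u^{1/4}+u^{7/4})\big).$$

We claim that

$$n|n-\beta|\le C\varepsilon,\qquad|n-\max(\beta,0)|\le C\sqrt\varepsilon.\tag{S15}$$

Suppose first that $\beta\ge M\sqrt\varepsilon$, where $M$ is a large universal constant. Integrate (S13) against $\beta e^{-x}$ to obtain $|\beta-n|\le C\varepsilon(1+n/\beta^2)$. For $M$ large this forces $n\le2\beta$. Hence $|\beta-n|\le C\varepsilon/\beta$, which gives (S15).

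Suppose next that $\beta<M\sqrt\varepsilon$. It suffices to show $n\le C\sqrt\varepsilon$ and $n|\beta|\le C\varepsilon$. Both are clear if $\nu\le\varepsilon$. Otherwise $|\zeta|\le\log(1/\varepsilon)$, so $r(\zeta+a\log x)\ge1/2$ for $e^{-z_\varepsilon}\le x\le1$. Then

$$1=\Psi(1)\ge\frac\nu{2e}\int_0^{z_\varepsilon}e^{-\beta y}dy\ge c\,\nu\big[z_\varepsilon+\max(-\beta,0)\,z_\varepsilon^2\big],$$

which gives both bounds. This proves (S15).

Take $m=1-n$, which lies in $[1/3,1]$. Then $u^m=u+nf_n(u)$ exactly. For $s\in[-1/2,2/3]$,

$$|\partial_sf_s(u)|\le u\max(1,u^{-s})\log^2u\le C(u^{1/4}+u^{7/4}).$$

So (S15) gives $|\Psi(u)-u^m|\le C\varepsilon(u^{1/4}+u^{7/4})\le C\varepsilon h(u^m)$.

*Case $a>3/2$.* Put $x_0=e^{-\zeta/a}$. At $x=x_0e^{-z_\varepsilon/a}$ we have $Q(x)\ge e^{z_\varepsilon}/2$, which forces $x\le4e^{-z_\varepsilon}$. Thus $x_0\le4e^{-z_\varepsilon/3}\le\varepsilon$. Moreover,

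$$\int_0^{x_0}Q\,dx\le e^{x_0}\Psi(1)\le e,\qquad\int_{x_0}^\infty Q\,dx=\frac{x_0}a\int e^{-z(1-1/a)}r(z)\,dz\le Cx_0.$$

In (S14), bound $|e^{-ux}-e^{-x}|$ by $(1+u)x_0$ for $x\le x_0$, and by $1$ otherwise. This gives $|\Psi(u)-u|\le C\varepsilon(u+u^2)$. Take $m=1$. ∎

#### 3.4 Expansion around the power law

Put $\omega(u)=\Psi(u)-u^m$, $\kappa=1/m-1$ and $x=u^m$, so that $du/u=dx/(mx)$. For $x\le x_1:=5\log(1/\varepsilon)$, Lemma 2 and $1/N\le\varepsilon^4$ give

$$\phi^N=(1-\Psi/N)^N=e^{-x}\big[1-\omega+O(\varepsilon^2h(x)^2)\big].$$

At $x=x_1$ we have $\phi^N\le\varepsilon^4$, so (S5) controls the integral of $\phi^N$ over $x>x_1$. The integral of $e^{-x}(1+|\omega|)$ over that range is $O(\varepsilon^2/m)$. By (S2),

$$\langle\log S\rangle=\gamma_E\kappa+\int\omega\,e^{-u^m}\frac{du}u+O\big(\varepsilon^2(m^{-1}+\sigma_N)\big).\tag{S16}$$

Put $t_0=m^{-1}\log\Gamma(1+m)$, which is $O(1-m)$. Again by (S2),

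$$K(t)=\frac{e^{-m(t-t_0)}}m+N\log\tau+\Pi(t),\qquad\Pi(t)=\int\omega\,e^{-ue^t}\frac{du}u.$$

For $m|t-t_0|\le1$, Lemma 2 gives $\Pi=O(\varepsilon/m)$ and $\Pi'=O(\varepsilon)$. On this interval, $R'(t)=1-e^{-m(t-t_0)}+O(\varepsilon)$. Hence $t_*=t_0+O(\varepsilon/m)$, and $R'=O(\varepsilon)$ between these two points. Since $N\log\tau=-1+O(\varepsilon^4)$,

$$k_N=\kappa+O(\varepsilon/m),\qquad R_*=R(t_0)+O(\varepsilon^2/m).\tag{S17}$$

Together with (S8), this shows that

$$1/m\le2(1+k_N)\le C\big(1+\min\{\sigma_N,\langle B_N\rangle\}\big).\tag{S18}$$

Substituting into (S1), we find

$$R_*=\Xi(\kappa)+\int\omega\,\big(e^{-ue^{t_0}}-e^{-u^m}\big)\frac{du}u+O\big(\varepsilon^2(1+\sigma_N)\big).$$

The integral is $O(\varepsilon\kappa)$. For $m\le1/2$, each of its two terms is $O(\varepsilon/m)$, and $1/m\le2\kappa$. For $m>1/2$, the mean value theorem shows that both exponentials differ from $e^{-u}$ by at most $C(1-m)e^{-\sqrt u/2}$.

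In the same two cases, (S6) and (S17) give $|\Xi(k_N)-\Xi(\kappa)|\le C\varepsilon(\kappa+\varepsilon)$. Also $\kappa\le C(1+\sigma_N)(\eta+\varepsilon)$, by Lemma 1, (S17) and (S18). Therefore

$$\big|\langle B_N\rangle-\widehat{\mathcal B}_N\big|=|R_*-\Xi(k_N)|\le C(1+\sigma_N)\,\varepsilon(\eta+\varepsilon).\tag{S19}$$

Now insert (S16) into the first line of (S3) at $t=0$. The terms linear in $\omega$ cancel. Since $\int u^me^{-u^m}du/u=1/m$ and $1+(N-1)\log\tau=O(\varepsilon^4)$, we get

$$\langle B_N\rangle-\mathcal B^{(2)}_N\le C(1+\sigma_N)\,\varepsilon^2.\tag{S20}$$

#### 3.5 Conclusion

If $\varepsilon_N\ge\min(\eta,\varepsilon_0/2)$, then $\min(\eta,\varepsilon_N)\ge c\eta$, and Lemma 1 with (S4) gives (10) and (11).

Otherwise (S11) holds with $\varepsilon=2\varepsilon_N\le2\eta$. Here $\varepsilon_N>0$, by the estimate at $z=-\log 2N$. Then (S19), (S20) and (S4) give (10) and (11). ∎

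### 4. Proof of Theorem 3

From now on, constants may depend on $H$ and the law of $Y$, but not on $\Omega$, $W_c$ or $N$. Put $L=\log N$, $a_1=H'(y_0)$ and $w_0=W_c-\Omega y_0$. Then

$$r(z)=Ne^z\Pr(Y>y_0+z/a_1),$$

which does not depend on $\Omega$.

*The tail condition.* Let $z_1=a_1(y_1-y_0)$. For $z\ge z_1$ we have $r=(1+\iota)e^{-G}$, where

$$G(z)=H(y_0+z/a_1)-L-z$$

is convex and $G(0)=G'(0)=0$. For $z\le z_1$,

$$r(z)\le e^{z-z_1}r(z_1)/\Pr(Y>y_1).\tag{S21}$$

Thus $r\le C$ everywhere.

By (12), $H'$ is nondecreasing and $H'/H^A$ is nonincreasing. So $2^{-A}\le H'/a_1\le2^A$ wherever $L/2\le H\le2L$. This range contains $|z|\le cL$, and in it $0\le G''\le C/L$. Consequently $|r-1|\le C\bar\varepsilon_N(1+z^2)$ and $r\ge c$ for $|z|\le\sqrt L$. For $|z|>\sqrt L$, boundedness gives $|r-1|\le Cz^2/L$.

Hence (S11) holds for large $N$, with $\varepsilon=C\bar\varepsilon_N$.

*The variance.* Let $Z=a_1(\max_iY_i-y_0)$. For $z\ge0$ we have $\Pr(Z>z)\le Ce^{-z}$. For $0\le z\le\sqrt L$ we have $\Pr(Z\le-z)\le\exp(-ce^z)$. For $z>\sqrt L$, apply Markov's inequality to three of the $N$ samples:

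$$\Pr(Z\le-z)\le\exp(-ce^{\sqrt L})\,\big(a_1\langle|Y-y_0|\rangle/z\big)^3.$$

Since $a_1\le CL^A$ and $|y_0|\le CL$, these estimates give $\langle Z^2\rangle\le C$.

Take $w=w_0$, so that $\max_iX_i=e^{Z/a}$. Let $\Phi=\log\max(S,1)$, and let $\Phi_i$ be the same quantity with $X_i$ omitted. For independent variables, the Efron–Stein inequality [16] states that $\operatorname{Var}\Phi\le\sum_i\langle(\Phi-\Phi_i)^2\rangle$ whenever $\Phi_i$ does not depend on $X_i$.

For one index attaining the maximum, $0\le\Phi-\Phi_i\le\log(1+X_i)\le1+|Z|/a$. For every other index $X_i\le S/2$, so $0\le\Phi-\Phi_i\le2X_i/S$. Finally, $0\le\Phi-\log S\le|Z|/a$. It follows that

$$\sigma_N\le C(1+1/a).\tag{S22}$$

Theorem 2 now gives (14), and the bound by $1+1/a$ in (13).

*The relative error.* Lemma 2 and (S18) give $1/a\le2/m\le C(1+\langle B_N\rangle)$. Therefore

$$(1+\sigma_N)\eta_N\le C(1+\langle B_N\rangle)\min(1,\langle B_N\rangle)\le2C\langle B_N\rangle,$$

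and (10) gives the remaining bound in (13). ∎

### 5. Proof of the Corollary

Integrating Eq. (2) shows that we may take

$$H(y)=y^\delta+(\alpha+\delta-1)\log y-\log(q/\delta).$$

Then $HH''/H'^2\to1-1/\delta$, so Sec. 4 applies. Put $c_N=\frac{1-\alpha-\delta}\delta\log L+\log(q/\delta)$. Solving $H(y_0)=L$ gives, uniformly in $\Omega$,

$$\Omega y_0=\Omega L^{1/\delta}+\frac{c_N+o(1)}{m_\lambda},\qquad a=m_\lambda\big[1+O(L^{-1}\log L)\big].$$

Normalize by $\Psi(1)=1$, as in Sec. 3.3. For $\lambda\le1$, Lemma 2 gives $m/m_\lambda\to1$. Then (S16) and (S22) give $\langle\log S\rangle=\gamma_E(1/m_\lambda-1)+o(1/m_\lambda)$. Since $B_N=L-\Delta F+w_0-\zeta/a-\log S$,

$$\langle B_N\rangle=\mathcal B_{\rm REM}+\gamma_E-\frac{\gamma_E+c_N+o(1)}{m_\lambda}-\frac\zeta a.\tag{S23}$$

It remains to find $\zeta$. By (S12), it is the unique solution of

$$e^\zeta=\int e^{-x}x^{-a}\,r(\zeta+a\log x)\,dx.\tag{S24}$$

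For $z=O(\sqrt L)$ we have $LG''(z)\to(\delta-1)/\delta$. Hence $r(s\sqrt L)\to\exp[-(\delta-1)s^2/(2\delta)]$, locally uniformly in $s$. Convexity of $G$ and (S21) then give $r(z)\le Ce^{-c|z|/\sqrt L}$ for all $z$.

We claim that, uniformly for $|\zeta|\le\log L$ and $0<\lambda\le1$, the right side of (S24) equals $[1+o(1)]\,\Gamma(2-m_\lambda)\,\mathcal I$, where

$$\mathcal I=\int\exp\Big[-(1-m_\lambda)y-\frac{(\delta-1)m_\lambda^2y^2}{2\delta L}\Big]dy=\frac1{m_\lambda}\sqrt{\frac{\pi\delta L}{2(\delta-1)}}\;e^{\theta^2}\operatorname{erfc}\theta .$$

It suffices to check this along sequences on which $m_\lambda$ converges.

If the limit is $m_\infty<1$, both expressions tend to $\Gamma(1-m_\infty)$ by dominated convergence.

If the limit is $1$, put $M_N=\min\{\sqrt L,(1-m_\lambda)^{-1}\}\to\infty$. Pass to a subsequence on which $M_N(1-m_\lambda)\to p_1$ and $M_N/\sqrt L\to p_2$, so that $\max(p_1,p_2)=1$. The range $x>1$ contributes $O(1)$ to (S24). On $x<1$, substitute $x=e^{-M_Ny}$. Since $M_N(a-m_\lambda)\to0$, the resulting integrand divided by $M_N$ is dominated by $Ce^{-cy}$. Thus both expressions, divided by $M_N$, tend to

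$$\int\exp\Big[-p_1y-\frac{\delta-1}{2\delta}\,p_2^2y^2\Big]dy>0.$$

This proves the claim.

We have $c\le\mathcal I\le C\sqrt L$, so the two sides of (S24) cross within $|\zeta|\le\log L$. Hence $\zeta=\log[\Gamma(2-m_\lambda)\mathcal I]+o(1)$, and $\zeta/a=[\zeta+o(1)]/m_\lambda$. Substitution into (S23) gives Eq. (15). ∎
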